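# Overlapping topics and the cost of validating a rating system with an unreliable majority

Claude

*Autonomous unpublished manuscript*

**Abstract** A user who rates well on one topic may rate badly on another. We study rating systems with known topics in which only a fraction $\alpha\le 1/2$ of each topic's raters is guaranteed to be reliable. The reliable raters change arbitrarily from topic to topic, and the others may collude. The operator must then validate some item scores herself. With disjoint topics of equal size, the number of validations grows linearly with the number of topics. We show that two topics per item can make it a constant. For fixed $\alpha$, nonzero topic weights bounded below, enough ratings per topic and vanishing bias of the reliable raters, a bounded budget achieves arbitrarily small error exactly when a combinatorial quantity, the fragmentation of the topics, tends to zero. We also determine what expansion alone guarantees. Let the topic graph have second eigenvalue at most $\lambda$, and let $\ell=\lfloor1/\alpha\rfloor$. In the same limit of many ratings and vanishing bias, the best worst-case mean square error for budgets independent of the system size is $\frac14\min\{1,\lambda(\ell-1)\}$ for even $\ell$. For odd $\ell$ it is within a factor $1-\ell^{-2}$ of this value. Both algorithms run in polynomial time and accept sparse, noisy ratings.

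**Keywords** User reputation · Topic bias · Item scores · Validation set · Expander graph

## 1 Introduction

Product review sites, question answering services and peer review all turn ratings of uneven quality into item scores. Reputation-based algorithms do so by giving more weight to users who agree with the current scores. Li, Li, King, Lyu and Yu [15] observed that the quality of a user's ratings depends on the topic. Their model gives every item a distribution over topics and every user one reputation per topic. We use the corresponding notion of reliability, made precise in Sect. 3.

**Definition 1.1** (*Topic reliability*) A user is reliable on a topic if her ratings of that topic's items are independent and their means are close to the true scores. Closeness is a mean square in which each item is weighted by its degree of membership in the topic.

Under topic bias, reliable users can easily be a minority. In the hardest simulation of [15], only a tenth of the users rate normally on each topic, and that paper reports that numerous spammers can overtake normal users in reputation. When such a majority colludes, ratings alone cannot reveal the truth. The operator has to *validate* some items, that is, find their true scores herself.

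If one set of users is reliable on everything, a constant number of validations is enough [18]. With topic bias, trust earned on one topic says nothing about another, so it seems that each topic needs its own validations. This would rule out fine-grained topics.

Table 1 shows why the cost can be lower. We know only that one of two users is exact on each topic. If every item had just its first topic, all four disputed items would need validation. With both topics, validating item 1 shows that $u_1$ is the reliable user on topic 2, which settles item 2. In the same way item 4 settles item 5.

**Table 1** Ratings of items with two topics

| Item | Topics | $u_1$ | $u_2$ | True score |
|---|---|---|---|---|
| 1 | 1, 2 | 0.9 | 0.4 | 0.9 |
| 2 | 2, 3 | 0.6 | 1.0 | 0.6 |
| 3 | 3, 4 | 0.7 | 0.7 | 0.7 |
| 4 | 4, 5 | 0.4 | 0.8 | 0.8 |
| 5 | 5, 6 | 1.0 | 0.5 | 0.5 |
| 6 | 6, 1 | 0.3 | 0.3 | 0.3 |

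We determine how far this effect goes when there are many factions and ratings are noisy. Let at least a fraction $\alpha\le1/2$ of each topic's raters be reliable, let $\ell=\lfloor1/\alpha\rfloor$, and let $s$ be the number of validations. There are three contributions.

- **A characterization.** We define the fragmentation $\Psi(s)$ of a topic structure. Every algorithm has worst-case mean square error at least $\Psi(s)/4$. If nonzero topic weights are at least $1/t$, then $s$ random validations give error at most $2^{\ell t}(\Psi(s')+s'/s)$ for every $s'$, plus a noise term (Theorem 1).
- **A polynomial budget under expansion.** If the topic graph has $\rho$ eigenvalues above $\lambda$, we achieve error $(1+\gamma)\lambda(\ell-1)/4+2\rho(\ell-1)^2/s$ for any $\gamma\in(0,1]$, plus a noise term (Theorem 2).
- **Lower bounds.** The constant in $\lambda(\ell-1)/4$ is exact for even $\ell$ when $\lambda(\ell-1)\le1$. The rate $\rho/s$ is optimal for fixed $\alpha$. The factor in Theorem 1 must be exponential in $\ell$ (Theorem 3).

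The noise terms are small when the reliable users have small bias and give enough ratings per topic and per item. What counts as enough does not depend on the numbers of users, items or topics. No user needs to be reliable on more than one topic.

Section 2 reviews earlier work and Sect. 3 gives the model. Section 4 treats arbitrary topic structures and Sect. 5 treats expanding ones. Section 6 concludes.

## 2 Related work

### 2.1 Reputation-based algorithms

De Kerchove and Van Dooren [9] and R.-H. Li et al. [14] give convergent iterations for scores and reputations. The model of [15] makes the latter topic-specific. The theorems in [15] concern convergence, and accuracy is studied by experiment.

### 2.2 Unreliable majorities

The closest work is that of Steinhardt, Valiant and Charikar [18]. They identify good items with a constant number of validations when one set of users is reliable on all items. Charikar, Steinhardt and Valiant [7] develop the general method of computing a short list of candidates and selecting from it with trusted data. Our Lemma 1 is a variant of these results. Applied topic by topic, they need a budget proportional to the number of topics.

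Meister and Valiant [16] recover binary labels from a constant number of verified items when the designer can have arbitrary $r$-tuples of items reviewed. In the noiseless case they require $\alpha>2^{-r}$. In our language, each of their items lies in a very large number of topics. Here the topics are given, and an item may have only two.

### 2.3 Agreement on graphs

In co-training, Blum and Mitchell [5] propagate labels through the connected components formed by two views of each example. Balcan, Blum and Yang [3] replace independence of the views by expansion. Section 4 combines the first idea with recursive spectral partitioning [13], using views built from untrusted ratings. Agreement between row lists and column lists also underlies list decoding of tensor codes [12].

Section 5 follows the local-to-global correlation method of Barak, Raghavendra and Steurer [4]. Recent versions bound the number of large eigenvalues of signed and label-extended graphs [2, 6]. With $\ell$ labels, the bound in [2] compares eigenvalues of constant size with eigenvalues of order $\ell^{-2}$ in the base graph. We need order $\ell^{-1}$ with the exact constant. For this we adapt the leverage-score reweighting of Cohen et al. [8]. Related dimension bounds appear in Sylvester–Gallai theorems for subspaces and for approximate configurations [1, 11].

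## 3 Model

### 3.1 Ratings and validation

There are $m$ items with true scores $q\in[0,1]^m$. As in [15], item $j$ has a known distribution $(b_{jk})_k$ over $K$ topics. We call $B=(b_{jk})$ the *topic structure*. Put
$$O_k=\{j:b_{jk}>0\},\qquad d_k=\sum_j b_{jk},\qquad \pi_k=\frac{d_k}{m},\qquad \|f\|_k^2=\frac1{d_k}\sum_j b_{jk}f_j^2 .$$
The mean square error of an estimate $r$ is
$$\mathrm{MSE}=\frac1m\sum_j(r_j-q_j)^2=\sum_k\pi_k\|r-q\|_k^2 .$$

Topic $k$ has a known panel $U_k$ of $n_k$ users, which may consist of all users. An unknown subset $S_k\subseteq U_k$ with $|S_k|\ge\alpha n_k$ is reliable, where $0<\alpha\le1/2$. No relation between the sets $S_k$ is assumed.

Call a pair $(i,j)$ reliable if $i\in S_k$ and $j\in O_k$ for some $k$. Independently for each reliable pair, the rating $R_{ij}\in[0,1]$ is present with probability $p$, and when present it has mean $\mu_{ij}$. We assume
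$$\frac1{|S_k|}\sum_{i\in S_k}\|\mu_i-q\|_k^2\le\beta^2\quad\text{for every }k. \tag{1}$$
An adversary sees these ratings and then chooses the presence and the value in $[0,1]$ of all others. A system is *exact* if $p=1$, $\beta=0$ and every reliable rating equals the true score.

An algorithm knows $B$, the panels, $\alpha$, $\beta$, $p$ and the ratings. It may validate $s\ge1$ items, learning their scores exactly. Our lower bounds allow adaptive, randomized algorithms with unlimited computation. Running times are expected times in real arithmetic, with eigendecomposition as a primitive.

**Table 2** Further notation

| Symbol | Meaning |
|---|---|
| $\ell,\ h$ | $\lfloor1/\alpha\rfloor$ and $\ell-1$ |
| $g$ | $\alpha-1/(\ell+1)$, which is positive |
| $L$ | $\min_k p\min\{d_k,n_k\}$, assumed at least 1 |
| $\eta^2$ | $(\beta^2+L^{-1/4})/g$, the noise level |
| $C$ | An absolute constant, not always the same |

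### 3.2 Candidate lists

Both algorithms first process each topic separately. The proof of the following lemma is in the Appendix.

**Lemma 1** *In polynomial time and without validation, one can compute for each topic $k$ a list of at most $\ell$ vectors in $[0,1]^{O_k}$. The member $z_k^*$ of this list closest to $q$ satisfies $\mathbb E\|z_k^*-q\|_k^2\le C\eta^2$.*

The algorithm does not know which member is $z_k^*$. Up to $\ell^K$ combinations remain.

### 3.3 Known results used in the proofs

**Fact 1** (Cheeger's inequality; see [13, 19]) Let $Q$ be a symmetric stochastic matrix on a set $J$ with second eigenvalue greater than $1-\xi^2$. In polynomial time one can find a nonempty $S\subset J$ with $|S|\le|J|/2$ and $1_S^\top(I-Q)1_S\le\sqrt2\,\xi|S|$.

**Fact 2** (Hypercontractivity [17, Ch. 10]) Let $(X_i,Y_i)$, $i\le N$, be i.i.d. pairs of unbiased bits whose correlation has absolute value at most $c$. For all $S,S'\subseteq\{0,1\}^N$,
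$$\Pr(X\in S,\,Y\in S')\le\big(\Pr(X\in S)\Pr(Y\in S')\big)^{1/(1+c)}.$$

**Fact 3** (Dolbeault and Chkifa [10, Theorem 1.1]) Let $W$ be a space of functions on a finite probability space, and let $s\ge2\dim W$. A randomized polynomial-time algorithm evaluates any function $f$ at $s$ points and returns $\tilde f\in W$ with $\mathbb E\|f-\tilde f\|^2\le C\min_{v\in W}\|f-v\|^2$, in the $L^2$ norm.

## 4 Estimating item scores on arbitrary topic structures

### 4.1 Setup

Within a set $J$ of items, link two items if they share a topic. This divides $J$ into connected components.

**Definition 4.1** (*Fragmentation*) $\Psi(s)$ is the maximum, over all item sets $J$, of the number of items of $J$ outside its $s$ largest components, divided by $m$.

For $K\ge s$ disjoint topics of equal size, $\Psi(s)=1-s/K$. To bound $\Psi$ in other cases, say that a topic set $S$ *contains* an item if it includes all topics of that item. We use the following observation.

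> $(\ast)$ If every topic set $S$ with $\pi(S)\le1/s$ contains at most a fraction $u\,\pi(S)$ of the items, then $\Psi(s)\le u$.

Indeed, distinct components use disjoint topic sets. Fewer than $s$ of these sets have mass above $1/s$, and the others together contain at most a fraction $u$ of the items. For example, if all ordered pairs of topics carry equally many items, then $\Psi(s)\le1/s$ for every $K$.

**Lemma 2** *Suppose every item has at most $t$ topics. Consider disjoint item sets, called pieces, such that each topic meets at most $N$ pieces. Then the pieces other than the $N^ts$ largest hold at most $N^t\Psi(s)m$ items.*

*Proof* Let these pieces hold $x>0$ items, and let $u$ be the size of the $(N^ts)$th largest piece. Trim every larger piece to $u$ items, so that $N^tsu+x$ items remain in total.

Let each topic independently choose a uniformly random piece among those it meets. Keep an item if all its topics choose its piece. Each item is kept with probability at least $N^{-t}$, so some outcome keeps at least $su+x/N^t$ items. Kept items that share a topic lie in the same piece, so each component has at most $u$ items. Hence $\Psi(s)m\ge x/N^t$. □

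### 4.2 Algorithm

Assume that every nonzero $b_{jk}$ is at least $1/t$, for an integer $t$. Give each item $t$ *slots* and fill them with its topics, using each topic at least once.

Fix a threshold $y\in[0,1)$. The *type* of item $j$ in topic $k$ is the binary vector $(1[z_j>y])_z$, where $z$ runs over the list of topic $k$. A *cell* is a pair consisting of a topic and a type. Each slot thus belongs to a cell, and each topic has at most $2^\ell$ cells.

Let $a_{jc}$ count the slots of item $j$ in cell $c$. For an item set $J$, put $a_c=\sum_{j\in J}a_{jc}$ and
$$Q_J(j,j')=\frac1t\sum_{c:\,a_c>0}\frac{a_{jc}a_{j'c}}{a_c}.$$
This matrix is symmetric and stochastic. Expanding the squares gives
$$f^\top(I-Q_J)f=\frac1t\sum_c\min_{x\in\mathbb R}\sum_{j\in J}a_{jc}(f_j-x)^2. \tag{2}$$

The algorithm validates $s$ independent uniformly random items. With a parameter $\xi\in(0,1)$, it then does the following for each $y$.

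1. Start with one piece holding all items. Call a piece $J$ *small* if $|J|\le m/s$. Call it *expanding* if it is a singleton or the second eigenvalue of $Q_J$ is at most $1-\xi^2$.
2. While some piece $J$ is neither small nor expanding, find $S\subset J$ by Fact 1. For each cell, determine which of $S$ and $J\setminus S$ has fewer slots in it, breaking ties arbitrarily, and mark the items owning those slots. Discard the marked items. Replace $J$ by the remainders of the two sides, which share no cell.
3. On each final piece containing a validated item, predict $1[q_{j^*}>y]$, where $j^*$ is the first validated item in that piece. Predict 0 on all other items.

The score $r_j$ is the integral over $y$ of the prediction for item $j$. Types change only when $y$ passes an entry of a list. Thus only polynomially many decompositions are needed.

### 4.3 Item score estimation results

**Theorem 1**

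*(a) For every topic structure and every algorithm with $s$ validations, there is an exact system with that structure, and with arbitrarily large panels, on which $\mathbb E\,\mathrm{MSE}\ge\Psi(s)/4$.*

*(b) Suppose every nonzero $b_{jk}$ is at least $1/t$. A polynomial-time algorithm with $s$ uniformly random validations satisfies, for every integer $s'\ge1$,*
$$\mathbb E\,\mathrm{MSE}\le2^{\ell t}\Big(\Psi(s')+\frac{s'}s\Big)+Ct\big(\eta\log_2^2(2s)\big)^{1/3}.$$

*Proof* (a) Let $J$ attain $\Psi(s)$. Every panel consists of the same two equal groups of users. One group rates everything 0. The other rates 1 on $J$ and 0 elsewhere. Let $q$ be 0 outside $J$ and equal to an independent fair bit on each component of $J$.

A topic meets at most one component, so one of the groups is exact on it. The ratings do not depend on the bits. Given everything the algorithm sees, the bits of the components it did not query remain fair. These components hold at least $\Psi(s)m$ items, each with expected square error at least $1/4$. Some choice of the bits therefore gives the bound.

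(b) Put $\xi=(\eta/\log_2(2s))^{1/3}$. If $\xi\ge1$, the bound is trivial. Otherwise condition on the ratings, fix $y$, and let $f_j=1[q_j>y]$. We bound the expected fraction of items on which the prediction differs from $f$.

*Discarded items.* Suppose that in some split, cell $c$ has $u_c$ slots in $S$ and $u_c'$ slots in $J\setminus S$. By (2),
$$\sqrt2\,\xi|S|\ge\frac1t\sum_c\frac{u_cu_c'}{u_c+u_c'}\ge\frac1{2t}\sum_c\min\{u_c,u_c'\}.$$
The split therefore discards at most $3t\xi|S|$ items. Charge them equally to the items of $S$. An item is charged only while its piece is larger than $m/s$, and after a charge it is discarded or its piece is at most half as large. So it is charged at most $\log_2(2s)$ times. The discarded fraction is at most $3t\xi\log_2(2s)$.

*Small and missed pieces.* Each cell meets at most one final piece, so each topic meets at most $2^\ell$. By Lemma 2, the pieces outside the $2^{\ell t}s'$ largest hold a fraction at most $2^{\ell t}\Psi(s')$ of the items.

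Among the $2^{\ell t}s'$ largest, a small piece contributes at most $1/s$. An expanding piece holding a fraction $x$ of the items receives no validation with probability at most $e^{-sx}$. This event contributes at most $xe^{-sx}\le1/s$.

*Expanding pieces with a validated item.* Given that such a piece $J$ is hit, $j^*$ is uniform in $J$. Writing $\bar f_J$ for the mean of $f$ on $J$, the expected number of mistakes on $J$ is
$$2\sum_{j\in J}(f_j-\bar f_J)^2\le2\xi^{-2}f^\top(I-Q_J)f .$$
The value $1[z^*_{k,j}>y]$ is the same for all items in a given cell of topic $k$. Use it as $x$ in (2). These pieces then contribute at most $2\xi^{-2}e(y)$, where $e(y)$ is the fraction of the $mt$ slots $(j,k)$ with $1[z^*_{k,j}>y]\ne1[q_j>y]$.

A topic fills at most $t$ slots of an item, and $1\le tb_{jk}$ on $O_k$. Hence
$$\int_0^1e(y)\,dy\le\frac tm\sum_{j,k}b_{jk}|z^*_{k,j}-q_j|\le t\sum_k\pi_k\|z_k^*-q\|_k .$$
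By Lemma 1, the expectation of the right side is at most $Ct\eta$.

Finally, $(r_j-q_j)^2\le|r_j-q_j|$, which is at most the measure of the thresholds at which item $j$ is mispredicted. Integrating over $y$ gives
$$\mathbb E\,\mathrm{MSE}\le2^{\ell t}\big(\Psi(s')+s'/s\big)+3t\xi\log_2(2s)+Ct\eta/\xi^2 .$$
Substituting $\xi$ proves the claim. □

**Corollary 1** *Fix $\alpha$ and $t$. Let $B_1,B_2,\dots$ be topic structures with nonzero weights at least $1/t$, with $\min_kd_k\to\infty$, and with fragmentations $\Psi_1,\Psi_2,\dots$ The following are equivalent.*

1. *For every $\varepsilon>0$, some algorithm with a fixed number of validations has $\limsup\mathbb E\,\mathrm{MSE}\le\varepsilon$ on every sequence of systems with these structures and $\eta\to0$.*
2. $\lim_{s\to\infty}\limsup_{n\to\infty}\Psi_n(s)=0$.

*Proof* Exact systems with growing panels have $\eta\to0$, so statement 1 implies statement 2 by Theorem 1(a). For the converse, choose first $s'$ and then $s$ in Theorem 1(b). □

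## 5 Estimating item scores on expanding topic structures

The factor $2^{\ell t}$ is large when reliable users are scarce. Under a spectral condition, we now obtain a budget polynomial in $\ell$ and the optimal leading constant.

### 5.1 Setup

In this section $B$ is arbitrary. For each item, fix a symmetric distribution $\omega_j$ on ordered pairs of topics whose marginals are $(b_{jk})_k$. Any choice is allowed. For an item with two equally weighted topics $k,k'$, we take $(k,k')$ and $(k',k)$ with probability $1/2$ each.

The *topic graph* has transition matrix
$$P(k,k')=\frac1{d_k}\sum_j\omega_j(k,k').$$
It is self-adjoint on $L^2(\pi)$. Fix $\lambda\in[0,1)$, and let $\rho\ge1$ be the number of eigenvalues of $P$ greater than $\lambda$.

An *edge* is a pair $e=(j,\{k,k'\})$ with $\omega_j(k,k')>0$; loops are allowed. Draw $j$ uniformly and $(k,k')$ from $\omega_j$. We write $\mathbf E$ and $\mathbf P$ for expectation and probability over the resulting triple $(e,k,k')$, and $\mathbf E_k$ for expectation given $k$. The law of $k$ is $\pi$. Given $e$, its two orientations are equally likely.

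For a function on edges, put $\|f\|^2=\mathbf Ef(e)^2$ and $\|f\|_k^2=\mathbf E_kf(e)^2$. For functions of the item alone, this agrees with Sect. 3.

### 5.2 Upper bound

The next lemma is the main step. Outside a small set of edges, a bound on the dimension at every topic implies a global bound that does not involve $K$.

**Lemma 3** *For each $k$, let $V_k$ be a space of functions on the edges at $k$, of dimension at most $h$. Put*
$$\Delta(f)^2=\sum_k\pi_k\min_{v\in V_k}\|f-v\|_k^2.$$
*Let $\varepsilon,\kappa\in(0,1]$ and $\gamma\in(0,1/2]$. In time polynomial in the input size and $1/\gamma$, one can compute an edge set $F$ and a space $W$ of functions on edges such that*
$$\mathbf P(F)\le\frac{\lambda h+\varepsilon}{(1-\gamma)^3},\qquad\dim W\le\frac{\rho h^2}{\varepsilon},$$
*and every function $f$ on edges satisfies*
$$\min_{v\in W}\|1_{F^c}(f-v)\|^2\le\frac{6\Delta(f)^2+2\kappa\|f\|^2}{\gamma}. \tag{3}$$

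*Proof* **Step 1: the set $F$.** Let $\phi_k(e)$ be the vector of values at $e$ of an orthonormal basis of $V_k$, so that $\mathbf E_k\phi_k\phi_k^\top=I$. For edge weights $w(e)\in(0,1]$, define
$$G_k=\kappa I+\mathbf E_k[w\,\phi_k\phi_k^\top],\qquad\psi_k(e)=\sqrt{w(e)}\,G_k^{-1/2}\phi_k(e),$$
$$\tau(e)=\tfrac12\big(|\psi_k(e)|^2+|\psi_{k'}(e)|^2\big).$$
Then $\mathbf E_k\psi_k\psi_k^\top\preceq I$. Taking traces gives $\mathbf E\tau\le h$.

Put $\Lambda=(1-\gamma)^2/(\lambda+\varepsilon/h)$. Start from $w=1$. While some edge has $\tau(e)>\Lambda$, multiply $w(e)$ by $1-\gamma$.

Since $\mathbf P(e\mid k)\,\phi_k(e)\phi_k(e)^\top\preceq I$, we have $|\phi_k(e)|^2\le2/\mathbf P(e)$, and so $\tau(e)\le2w(e)/(\kappa\mathbf P(e))$. The procedure therefore stops after polynomially many steps, with $\tau\le\Lambda$ everywhere.

Let $F=\{e:w(e)<1\}$. Lowering a weight can only increase the matrices $G_k^{-1}$. Thus an edge has $\tau(e)\ge(1-\gamma)\Lambda$ at all times after its last reduction. Markov's inequality gives $\mathbf P(F)\le h/((1-\gamma)\Lambda)$, as claimed.

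**Step 2: the space $W$.** Consider tuples $x=(x_k)$ with $x_k\in\mathbb R^{\dim V_k}$, under the inner product $\langle x,x'\rangle=\sum_k\pi_k\,x_k\cdot x'_k$. Then
$$\mathbf E(\psi_k(e)\cdot x_k)^2\le\langle x,x\rangle. \tag{4}$$
Define a self-adjoint operator $M$ by
$$\langle x,Mx'\rangle=\mathbf E\big[(\psi_k(e)\cdot x_k)(\psi_{k'}(e)\cdot x'_{k'})\big].$$
By (4), $M\preceq I$. Let $H$ be the span of the eigenvectors of $M$ with eigenvalue at least $1-\gamma$. Let $W$ consist of the functions
$$v_x(e)=\tfrac12\big(\psi_k(e)\cdot x_k+\psi_{k'}(e)\cdot x_{k'}\big),\qquad x\in H.$$

Given $f$, let $f_k=\phi_k\cdot u_k$ be its projection on $V_k$, so that $|u_k|\le\|f\|_k$. Put $x_k=G_k^{1/2}u_k$. Then $\psi_k\cdot x_k=\sqrt w\,f_k$, and
$$\langle x,(I-M)x\rangle=\kappa\sum_k\pi_k|u_k|^2+\tfrac12\mathbf E\big[w\,(f_k-f_{k'})^2\big]\le\kappa\|f\|^2+2\Delta(f)^2 .$$
Write $x=x^0+x^1$ with $x^0\in H$ and $x^1\perp H$. It follows that
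$$\langle x^1,x^1\rangle\le(\kappa\|f\|^2+2\Delta(f)^2)/\gamma.$$
Outside $F$ we have $w=1$, so there
$$f-\psi_k\cdot x_k^0=(f-f_k)+\psi_k\cdot x_k^1.$$
By (4), the right side has mean square at most $2\Delta(f)^2+2\langle x^1,x^1\rangle$. Averaging over the two orientations of each edge and using convexity gives (3) with $v=v_{x^0}$.

**Step 3: local correlation.** Let $D=\dim H$, and assume $D>0$. Take an orthonormal eigenbasis of $H$, and let $X_k$ be the matrix whose $D$ columns are the $k$th components of its vectors. Put $N_k=(X_k^\top X_k)^{1/2}$. These are positive semidefinite $D\times D$ matrices with
$$\operatorname{rank}N_k\le h,\qquad\sum_k\pi_kN_k^2=I. \tag{5}$$
For a random $(e,k,k')$, let $y=X_k^\top\psi_k(e)$ and $y'=X_{k'}^\top\psi_{k'}(e)$. The definition of $H$ gives $\mathbf E\,y\cdot y'\ge(1-\gamma)D$. Inequality (4) gives $\mathbf E|y||y'|\le\mathbf E|y|^2\le D$.

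By Cauchy–Schwarz, $yy^\top\preceq|\psi_k(e)|^2N_k^2$. The matrix square root is operator monotone, so
$$\frac{yy^\top}{|y|}\preceq|\psi_k(e)|\,N_k,$$
and likewise for $y'$. Here and below, a fraction with zero denominator is read as 0. Since $|\psi_k(e)||\psi_{k'}(e)|\le\tau(e)\le\Lambda$, we obtain
$$\Lambda\operatorname{tr}(N_kN_{k'})\ge\frac{(y\cdot y')^2}{|y||y'|}\ge2(1-\gamma)\,y\cdot y'-(1-\gamma)^2|y||y'| .$$
Taking expectations yields
$$\mathbf E\operatorname{tr}(N_kN_{k'})\ge\frac{(1-\gamma)^2D}{\Lambda}=\Big(\lambda+\frac\varepsilon h\Big)D. \tag{6}$$

**Step 4: global correlation.** Let $\chi_a$ be an orthonormal eigenbasis of $P$, with eigenvalues $\lambda_a$. Put $\hat N_a=\sum_k\pi_k\chi_a(k)N_k$. With $\|\cdot\|_{\rm Fr}$ the Frobenius norm, Parseval's identity and (5) give
$$\sum_a\|\hat N_a\|_{\rm Fr}^2=D,\qquad\mathbf E\operatorname{tr}(N_kN_{k'})=\sum_a\lambda_a\|\hat N_a\|_{\rm Fr}^2 .$$
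A matrix $Y$ of rank at most $h$ has $(\operatorname{tr}Y)^2\le h\|Y\|_{\rm Fr}^2$. By Cauchy–Schwarz and (5),
$$\|\hat N_a\|_{\rm Fr}^4=\Big(\sum_k\pi_k\chi_a(k)\operatorname{tr}(\hat N_aN_k)\Big)^2\le h\sum_k\pi_k\|\hat N_aN_k\|_{\rm Fr}^2=h\|\hat N_a\|_{\rm Fr}^2 .$$
So $\|\hat N_a\|_{\rm Fr}^2\le h$ for every $a$, and hence $\mathbf E\operatorname{tr}(N_kN_{k'})\le\lambda D+\rho h$. Comparing with (6) gives $\dim W\le D\le\rho h^2/\varepsilon$. □

**Theorem 2** *Suppose the topic graph has $\rho$ eigenvalues greater than $\lambda\in[0,1)$, and let $\gamma\in(0,1]$. There is an algorithm, polynomial in the input size, $s$ and $1/\gamma$, that chooses at most $s$ items to validate after seeing the ratings and achieves*
$$\mathbb E\,\mathrm{MSE}\le(1+\gamma)\frac{\lambda(\ell-1)}4+\frac{2\rho(\ell-1)^2}{s}+\frac{C\eta^2}{\gamma}.$$

*Proof* If $s<8\rho h^2$, output $1/2$ for every item. The error is then at most $1/4\le2\rho h^2/s$.

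Otherwise, regard the lists as functions on edges. Let $A_k$ be the affine hull of the list of topic $k$, and let $V_k$ be its direction space. Then $\dim V_k\le h$. By convex quadratic programming, find an edge function $f^0$ with values in $[0,1]$ that minimizes
$$\sum_k\pi_k\min_{v\in A_k}\|f^0-v\|_k^2.$$
The function $q$ is feasible, so the triangle inequality gives
$$\Delta(q-f^0)^2\le4\sum_k\pi_k\|z_k^*-q\|_k^2 .$$
By Lemma 1, this has expectation at most $C\eta^2$. Also $\|q-f^0\|\le1$.

Apply Lemma 3 with $\gamma/6$ in place of $\gamma$, with $\varepsilon=4\rho h^2/s$, and with $\kappa=L^{-1/4}\le\eta^2$. Since $(1-\gamma/6)^{-3}\le1+\gamma$, we get
$$\mathbf P(F)\le(1+\gamma)(\lambda h+\varepsilon),\qquad\dim W\le s/4.$$
Now apply Fact 3 to $f=1_{F^c}(q-f^0)$ and the space $1_{F^c}W$. Each evaluation of $f$ needs at most one validation. By (3), the result satisfies $\mathbb E\|f-\tilde f\|^2\le C\eta^2/\gamma$.

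Set $r(e)=1/2$ on $F$ and $r(e)=f^0(e)+\tilde f(e)$ elsewhere. Then
$$\|r-q\|^2\le\tfrac14\mathbf P(F)+\|f-\tilde f\|^2.$$
Output $r_j=\mathbf E[r(e)\mid j]$. By convexity, $\mathrm{MSE}\le\|r-q\|^2$, and the bound follows. □

### 5.3 Lower bounds

Say that a topic structure *forces error $x$* if every algorithm with $s$ validations has $\mathbb E\,\mathrm{MSE}\ge x$ on some exact system with that structure. In all structures below, each item has one topic or two equally weighted topics. Copying users and items makes $L$ arbitrarily large, and hence $\eta$ arbitrarily small, without affecting the proofs.

**Theorem 3** *Let $s\ge1$ and $\varepsilon>0$, and put $v_\ell=\lfloor\ell^2/4\rfloor/\ell^2$.*

*(a) For every $\lambda\in[0,1)$, some structure with second eigenvalue at most $\lambda$ forces error $v_\ell\min\{1,\lambda(\ell-1)\}-\varepsilon$.*

*(b) For every integer $\rho\ge1$, some structure with exactly $\rho$ positive eigenvalues forces error $\rho/(16s+8\rho)$.*

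*(c) Let $\ell\ge4$ be even and $\Gamma=\frac12\binom{\ell}{\ell/2}$. There is an $s_0$, depending only on $\ell$, such that some structure with $\Psi(s_0)\le2/\Gamma$ forces error $1/4-\varepsilon$. Hence for $t=2$, the factor $2^{\ell t}$ in Theorem 1(b) cannot be replaced by anything smaller than $\Gamma/8$.*

*Proof* (a) Take a rational $\theta$ with $0\le\theta\le\min\{1,\lambda h\}$ and a large integer $N$. The topics are all maps $k:[N]\to[\ell]$. Items are created in proportion to the following probabilities.

- With probability $\theta$, the item is *contested*. Choose a uniform set $A\subset[\ell]$ of size $\lfloor\ell/2\rfloor$ and a uniform $k$. Then choose $k'$ uniformly subject to $k'^{-1}(A)=k^{-1}(A)$.
- Otherwise, choose $k$ and $k'$ independently and uniformly.

In both cases the item has topics $k$ and $k'$.

*The spectrum.* Let $\Pi_0$ and $\Pi_A$ be the orthogonal projections of $\mathbb R^\ell$ onto the constants and onto the centered indicator of $A$. Conditional expectation given $k^{-1}(A)$ is the operator $E_A=(\Pi_0+\Pi_A)^{\otimes N}$. On functions of mean zero, $P=\theta\operatorname{avg}_AE_A$.

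The average of $\Pi_A$ commutes with permutations of $[\ell]$, kills constants and has trace 1. It therefore equals $(I-\Pi_0)/h$.

The functions of mean zero split into orthogonal subspaces indexed by nonempty sets $X\subseteq[N]$. Such a subspace is the tensor product of the mean-zero vectors in the coordinates of $X$ and the constants in the other coordinates. It is invariant under $E_A$, and on it $E_A=\Pi_A^{\otimes X}\preceq\Pi_A\otimes I$. Averaging over $A$ shows that the second eigenvalue of $P$ is at most $\theta/h\le\lambda$.

*The ratings.* Every panel consists of the same $\ell$ equal groups. Group $x\in[\ell]$ gives the rating $1[x\in A]$ to contested items and 0 to all others.

For $z\in[N]$, let $q^z$ equal $1[k(z)\in A]=1[k'(z)\in A]$ on contested items and 0 elsewhere. If the truth is $q^z$, then on every topic $k$ the group $k(z)$ is exact. Thus all $N$ vectors $q^z$ give exact systems with the same ratings.

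*The error.* Given $A$, the variables $1[k(z)\in A]$ are independent over $z$, with variance $v_\ell$. After subtracting a common vector, the $q^z$ are therefore orthogonal, with mean square $\theta v_\ell$.

Fix the algorithm's random choices. All validated scores are binary, so it has at most $2^s$ possible outputs. If $n'$ values of $z$ lead to the same output, their errors sum to at least $\theta v_\ell(n'-1)$, the value attained by their centroid. The average error over $z$ is thus at least $\theta v_\ell(1-2^s/N)$. Average over the random choices, take $N$ large, and let $\theta$ approach its upper limit.

(b) Take $\rho$ blocks of $c=\lceil2s/\rho\rceil$ topics. Put equally many items on each ordered pair within a block, including the pairs $(k,k)$. Then $P$ averages over blocks, so it has exactly $\rho$ positive eigenvalues. The single-topic items form $\rho c$ components, each holding a fraction $1/(\rho c^2)$ of all items. Hence $\Psi(s)\ge1/(2c)$, and Theorem 1(a) applies.

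(c) Use the structure of part (a) with $\theta=1$. It forces error $1/4-\varepsilon$ for large $N$. We bound its fragmentation uniformly in $N$.

Since $E_A=E_{A^c}$, we may let $A$ range over one set from each of the $\Gamma$ complementary pairs. Let $S$ be a topic set of mass $x$. Put $\sigma=1/(2\Gamma)$ and $S_A=\{k:E_A1_S(k)\ge\sigma\}$. Then $\pi(S_A)\le x/\sigma$, and membership in $S_A$ depends only on $k^{-1}(A)$.

For $A\ne A'$, the unbiased bits $1[k(z)\in A]$ and $1[k(z)\in A']$ have correlation at most $1-4/\ell$ in absolute value. By Fact 2,
$$\pi(S_A\cap S_{A'})\le(x/\sigma)^{1+c},\qquad c=2/(\ell-2).$$
Every integer $n\ge0$ satisfies $n\le1+\binom n2$. So the fraction of items contained in $S$ is
$$\frac1\Gamma\sum_A\langle1_S,E_A1_S\rangle\le\sigma x+\frac1\Gamma\sum_A\pi(S\cap S_A)\le\sigma x+\frac x\Gamma+\Gamma\Big(\frac x\sigma\Big)^{1+c}.$$
This is at most $2x/\Gamma$ whenever $x\le1/s_0$, for some $s_0$ depending only on $\ell$. By $(\ast)$, $\Psi(s_0)\le2/\Gamma$.

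For the last claim, take $s'=s_0$ in Theorem 1(b). Then take $s$ large and $\varepsilon,\eta$ small. □

**Corollary 2** *Let $\mathcal E(\alpha,\lambda)$ be the infimum of the expected errors that can be guaranteed, with some fixed budget and for all sufficiently small $\eta$, on all systems whose topic graph has second eigenvalue at most $\lambda\in[0,1)$. Then*
$$v_\ell\min\{1,\lambda(\ell-1)\}\le\mathcal E(\alpha,\lambda)\le\tfrac14\min\{1,\lambda(\ell-1)\}.$$
*The two sides are equal for even $\ell$. For odd $\ell$ they differ by the factor $1-\ell^{-2}$.*

*Proof* The lower bound is Theorem 3(a). For the upper bound, use either the constant estimate $1/2$ or Theorem 2 with $\rho=1$, small $\gamma$ and large $s$. □

In particular, for even $\ell$, a bounded budget can guarantee an improvement on the trivial error $1/4$ exactly when $\lambda<1/(\ell-1)$.

### 5.4 Discussion

#### 5.4.1 Algorithm selection

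If the second eigenvalue is at most $\varepsilon/\ell$ and $\eta^2\le\varepsilon$, Theorem 2 gives error $O(\varepsilon)$ from $O(\ell^2/\varepsilon)$ validations, however many topics there are.

The spectral condition is not necessary. Let the topics be $\{0,1\}^N$, and let an item join a uniform topic to the one obtained by flipping each bit independently with probability $1/4$. The eigenvalue $1/2$ has multiplicity $N$, so Theorem 2 does not give small error with a bounded budget. Yet Fact 2 and $(\ast)$ give $\Psi(s)\le s^{-1/3}$, so Theorem 1 does.

#### 5.4.2 Estimating reputations

Accurate scores also give accurate topic reputations. For any vector $R_i$ of ratings of topic $k$, the computable discrepancy $\|R_i-r\|_k$ differs from the true discrepancy $\|R_i-q\|_k$ by at most $\|r-q\|_k$. The $\pi$-weighted mean square of this bound is the MSE controlled above. This holds even when most topics contain no validated item.

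## 6 Conclusion

Topic-specific reputation need not multiply the cost of resisting a dishonest majority by the number of topics. Items shared between topics force the reliable users of those topics to agree. Under the assumptions of Corollary 1, fragmentation decides whether this makes the cost bounded. Under a spectral bound alone, the smallest error that a bounded budget can guarantee is $\frac14\min\{1,\lambda(\ell-1)\}$ for even $\ell$.

The results assume that topics are known, that validation is exact, and that reliability on a topic extends to its shared items as in (1). The structures in Theorem 3(a) have a number of topics doubly exponential in $s$, so the optimal error for budgets that grow with $K$ remains open. We also do not know whether the factor $(\ell-1)^2$ in Theorem 2 is necessary, and we have not optimized the noise terms.

## 7 Appendix

We prove Lemma 1. The approach follows [7, 18], with a max-norm deviation bound as in [20].

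*Proof* Fix $k$. Write $n=n_k$, $S=S_k$, $\nu_j=b_{jk}/d_k$ and $\theta=L^{-1/4}\le1$. Note that $\sum_j\nu_j=1$ and $\sum_j\nu_j^2\le1/d_k$. Let $\delta_{ij}$ indicate that $R_{ij}$ is present. For $z\in[0,1]^{O_k}$, put
$$t_i=\frac1p\sum_j\delta_{ij}\nu_j,\qquad J_i(z)=\frac1p\sum_j\delta_{ij}\nu_j(z_j-R_{ij})^2\in[0,t_i].$$

**Completing the ratings.** The max-norm $\|Z\|_{\max}$ is the minimum of $\max_i|x_i|\cdot\max_j|y_j|$ over all factorizations $Z_{ij}=x_i\cdot y_j$. By semidefinite programming, find $\hat Z\in[0,1]^{U_k\times O_k}$ that minimizes
$$\frac1n\sum_{i\in U_k}\frac{J_i(Z_i)}{\max\{1,t_i\}}+\theta\|Z\|_{\max}$$
up to an additive error $\theta$. Comparison with $Z=0$ gives $\|\hat Z\|_{\max}\le2/\theta$.

Replacing the rows of $\hat Z$ in $S$ by $q$ raises the max-norm by at most 1. Comparison with this matrix gives
$$\frac1n\sum_{i\in S}\frac{J_i(\hat Z_i)-J_i(q)}{\max\{1,t_i\}}\le2\theta .$$
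Removing the denominator changes term $i$ by at most $(t_i-1)_+$, whose expectation is at most $\sqrt{\operatorname{Var}t_i}\le\theta^2$. Define
$$G(Z)=\frac1n\sum_{i\in S}\big(J_i(Z_i)-J_i(q)\big).$$
Then $\mathbb EG(\hat Z)\le3\theta$. For a fixed $Z$, assumption (1) gives
$$\bar G(Z):=\mathbb EG(Z)=\frac1n\sum_{i\in S}\big(\|Z_i-\mu_i\|_k^2-\|q-\mu_i\|_k^2\big)\ge\frac1{2n}\sum_{i\in S}\|Z_i-q\|_k^2-2\beta^2. \tag{7}$$

**Uniform deviation.** For $i\in S$, let $Y_{ij}=\sigma_{ij}\delta_{ij}\nu_j/(pn)$, with independent random signs $\sigma_{ij}$. Let $Z$ range over matrices with entries in $[0,1]$ and max-norm at most $2/\theta$. Apply symmetrization, the contraction principle for the 2-Lipschitz square loss, and Grothendieck's inequality with constant below 2. This gives
$$\mathbb E\sup_Z(\bar G-G)(Z)\le4\,\mathbb E\sup_Z\sum_{i,j}Y_{ij}Z_{ij}\le\frac{16}\theta\,\mathbb E\max_{y\in\{\pm1\}^{O_k}}\sum_i|Y_i\cdot y| .$$
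The entries of $Y$ are independent and symmetric, with variance $\nu_j^2/(pn^2)$. By symmetrization and contraction over the rows, the last expectation is at most
$$\max_y\sum_i\mathbb E|Y_i\cdot y|+2\sum_j\mathbb E\Big|\sum_iY_{ij}\Big|\le\frac1{\sqrt{pd_k}}+\frac2{\sqrt{pn}}\le3\theta^2 .$$
Hence $\mathbb E\bar G(\hat Z)\le51\theta$. By (7),
$$\mathbb E\,\frac1n\sum_{i\in S}\|\hat Z_i-q\|_k^2\le102\theta+4\beta^2\le102\,g\eta^2. \tag{8}$$

**Selecting the list.** For each user $i$, take the smallest closed $\|\cdot\|_k$-ball around $\hat Z_i$ that contains the rows of more than $n/(\ell+1)$ users. Scan these balls in order of increasing radius, and select a ball if it shares no user with those already selected. At most $\ell$ balls are selected. Their centers form the list.

Let $\tau$ be the least radius such that more than $n/(\ell+1)$ rows of $S$ lie within $\tau$ of $q$. At least $gn$ rows of $S$ lie at distance $\tau$ or more from $q$. So (8) gives $\mathbb E\tau^2\le102\eta^2$.

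A row within $\tau$ of $q$ has a ball of radius at most $2\tau$. This ball is either selected or shares a user with a selected ball of no larger radius. Some selected center therefore lies within $5\tau$ of $q$, and $\mathbb E\|z_k^*-q\|_k^2\le2550\,\eta^2$. □
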